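# Exponentially fewer quantum rounds for distributed Volume Sampling of well-conditioned complex matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volume sampling draws a basis among the rows of a matrix $A\in\mathbb C^{n\times p}$ with probability proportional to its squared volume. Its marginals are the statistical leverage scores of $A$, and it yields unbiased estimators for least squares regression. We determine, up to polylogarithmic factors, how many communication rounds it takes in the LOCAL model, when the rows and columns are spread over a network whose links cover the non-zero entries of $A$. Suppose that the non-zero singular values lie in $[1/\kappa,1]$ with $\kappa\le n$, and allow a small constant error in total variation. The classical complexity is $\tilde\Theta(\sqrt{n\kappa})$, already on a path. The quantum complexity is $\tilde\Theta(\kappa)$ on trees without prior entanglement, and on all networks with prior entanglement. On general networks without prior entanglement it is again $\tilde\Theta(\sqrt{n\kappa})$.

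This gives an unconditional exponential advantage in rounds for a standard linear algebraic problem with classical input and output. On a path, complex matrices with $O(\log^2 n)$ non-zero entries per row and column and $\kappa\le 1+n^{-4}$ take $O(1)$ quantum rounds, with no prior entanglement, and $\Omega(\sqrt n/\log n)$ classical rounds. For the truncated SVD of complex matrices with constant sparsity and constant spectral gap, the bounds on a path are $O(\log n)$ and $\Omega(\sqrt n)$.

**Keywords** volume sampling, statistical leverage score, determinantal point process, distributed quantum algorithms

## 1 Introduction

**Exponential speedups with classical output** The algorithm of Harrow, Hassidim and Lloyd [HHL09] solves a sparse, well-conditioned linear system very quickly, but it returns a quantum state. Liu and Zhang [LZ17] looked for a linear algebraic task where the same technique gives an exponential speedup and a classical answer. They proposed leverage scores, and showed how to estimate one score in time $O(\log n)$ when the sparsity $s$, the condition number $\kappa$ and the error $\epsilon$ are constant.

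For these parameters, however, one score is also classically easy. It is close to a diagonal entry of a polynomial of degree $O(\kappa\log(1/\epsilon))$ in $AA^\dagger$, so it suffices to read $s^{O(\kappa\log(1/\epsilon))}$ entries [GL22][MS24]. Accordingly, the known exponential query separations for sparse linear algebra use a degree or condition number that grows with $n$ [MS24][GL24].

We show that an exponential advantage does exist at constant condition number. It appears when we pass from the leverage scores to the joint distribution of which they are the marginals, and count communication rounds. No oracle, quantum memory assumption or complexity conjecture is involved.

**Volume sampling** Throughout the paper $n\ge p$.

**Definition 1.** *Let $A\in\mathbb C^{n\times p}$ have rank $r$, and let the columns of $U\in\mathbb C^{n\times r}$ be an orthonormal basis of its column space. The volume sampling distribution of $A$ is*
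$$\mu_A(S)=|\det U_S|^2,\qquad S\subseteq[n],\ |S|=r,$$
*where $U_S$ consists of the rows of $U$ indexed by $S$.*

Equivalently, $\mu_A(S)$ is proportional to $\det(A_SA_S^\dagger)$. The probability that $i\in S$ is the $i$-th leverage score. If $A$ has full column rank, then $A_S^{-1}b_S$ is an unbiased estimator of the least squares solution $A^+b$ [DW17]. If $A$ is the incidence matrix of a connected graph, then $S$ is a uniform spanning tree. See [DM21] for further uses.

We work in the LOCAL model. The network has at most $2n$ nodes, with distinct $O(\log n)$-bit identifiers. Every row and every column is assigned to a node, and $A_{ij}\ne0$ only if row $i$ and column $j$ are at the same node or at adjacent nodes. For example, the inputs on a path are the block tridiagonal matrices.

A node knows its neighbours, its own rows and columns, and the parameters $n,\kappa,\epsilon$. In one round it may do any local computation and exchange messages of any size with its neighbours. At the end it announces which of its rows are in $S$. An algorithm has *error* $\epsilon$ if, on every valid input, the law of $S$ is within total variation distance $\epsilon$ of $\mu_A$. Every algorithm is charged at least one round.

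Quantum algorithms exchange qubits. *Prior entanglement* is a shared state that depends on neither $A$ nor the links of the network [GKM09]. All our lower bounds allow shared randomness.

**Theorem 1.** *Suppose that the non-zero singular values of $A$ lie in $[1/\kappa,1]$. There is a quantum algorithm for volume sampling with error $\epsilon$ that takes $\kappa\cdot\mathrm{polylog}(n/\epsilon)$ rounds. It uses prior entanglement on general networks, and none on trees. On a path it takes $O(\kappa\log(n/\epsilon))$ rounds. If the network is a path and $\kappa\le1+n^{-4}$, then $O(1)$ rounds give error at most $2/n$, and error zero when $\kappa=1$.*

**Theorem 2.** *Fix any $\epsilon<1$, let $n$ be large, and let $1\le\kappa\le n$. Every classical algorithm for volume sampling with error $\epsilon$ on complex matrices with non-zero singular values in $[1/\kappa,1]$ takes $\Omega(\sqrt{n\kappa})$ rounds, even on a path. If the inputs are restricted to have $O(\log^2n)$ non-zero entries per row and column and $\kappa=1+n^{-4}$, it still takes $\Omega(\sqrt n/\log n)$ rounds on a path.*

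In contrast, all the leverage scores can be approximated classically in $O(\kappa\log(1/\epsilon))$ rounds. The difficulty lies entirely in the correlations. The next two theorems show that the bounds above are tight, and that the prior entanglement in Theorem 1 is needed.

**Theorem 3.** *Suppose that the non-zero singular values of $A$ lie in $[1/\kappa,1]$, with $\kappa\le n$. On every network, there is a classical algorithm for volume sampling with error $\epsilon$ that takes $\sqrt{n\kappa}\cdot\mathrm{polylog}(n/\epsilon)$ rounds.*

**Theorem 4.** *Let $\epsilon\le1/50$, let $n$ be large, and let $1\le\kappa\le n$. Consider quantum algorithms for volume sampling with error $\epsilon$ on complex matrices with non-zero singular values in $[1/\kappa,1]$. With prior entanglement, they take $\Omega(\kappa)$ rounds on a path. Without it, they take $\Omega(\sqrt{n\kappa})$ rounds on networks that are disjoint unions of at most three cycles.*

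For a fixed error $0<\epsilon\le1/50$, the round complexities are therefore as follows, up to factors polylogarithmic in $n$.

| Algorithm | Paths and trees | All networks |
|---|---|---|
| Classical | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ |
| Quantum, no prior entanglement | $\kappa$ | $\sqrt{n\kappa}$ |
| Quantum, prior entanglement | $\kappa$ | $\kappa$ |

**Truncated SVD** Liu and Zhang also studied the matrix $A_\delta$ obtained by discarding the singular values below $\delta$. For this version the separation holds with constant sparsity.

**Theorem 5.** *Fix $0<\epsilon<1$ and a sufficiently large constant $s$. Suppose that $A\in\mathbb C^{n\times p}$ has at most $s$ non-zero entries per row and column, and singular values in $[0,\frac14]\cup[\frac34,1]$. A quantum algorithm samples from $\mu_{A_{1/2}}$ with error $\epsilon$ in $O(\log n)$ rounds, with prior entanglement on general networks and none on trees. Classically, $\tilde O(\sqrt n)$ rounds suffice, and $\Omega(\sqrt n)$ rounds are needed even on a path.*

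**Techniques** The quantum algorithm sends $p$ fermions at once through a singular value transformation. For the classical lower bound, we arrange a matrix around a long loop, so that a product of local phases over the sampled rows is almost always close to $-1$. This sign comes from a cyclic permutation inside a determinant. Reconnecting six strands at the two ends of a path then produces a magic square game. For the classical algorithm, we prove that two rows at distance much more than $\sqrt{n\kappa}$ are nearly independent, on average, given the outcomes on any other set of rows.

**Earlier work** Le Gall, Nishimura and Rosmanis [LNR19], building on [BCE+07], separated $2$ quantum rounds from $\Omega(N)$ classical rounds on $N$ nodes. Their problem was designed for this purpose, and asks for the outcomes of measuring a graph state. For standard symmetry breaking problems, Flin, Li and Suomela [FLS26] obtained $O(1)$ versus $\Theta(\log^*N)$. To our knowledge, volume sampling is the first problem of independent interest with a constant versus polynomial gap in this model. Our instances with $\kappa=1$ have $N=\Theta(\sqrt n)$ nodes, so the gap is again linear in $N$.

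The connection between determinantal distributions and fermions is due to Macchi [Mac75]. Earlier quantum samplers are centralized. They either orthogonalize $A$ first [BFF24], or have a cost governed by an inverse Gram determinant [FB25].

Campbell, Hoban and Eisert [CHE14] played the magic square game of Mermin and Peres [Mer90][Per90] with Majorana fermions. Moradi Kalarde et al. [MBX+26] showed that networks of fermions produce correlations that networks of qubits cannot produce locally. They suggested that standard distributed problems might take fewer rounds with fermions. Our algorithm needs no prior entanglement if the links carry fermions, so Theorem 4 gives such a problem, with tight bounds.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $d_{TV}$ for total variation distance. The projector onto the column space of $A$ is $P=UU^\dagger$. If $A=\sum_k\sigma_ku_kv_k^\dagger$ is an SVD and $q$ is an odd polynomial, we put $q(A)=\sum_kq(\sigma_k)u_kv_k^\dagger$.

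For Hermitian $0\preceq K\preceq I$, the *determinantal distribution* $\mathbb P_K$ is defined by $\Pr[T\subseteq S]=\det K_{T,T}$. Thus $\mu_A=\mathbb P_P$. Let $X_i$ be the indicator of $i\in S$. We use the following standard facts [Lyo03].

- The restriction of $\mathbb P_K$ to a set of rows has the corresponding principal submatrix as its kernel.
- The complement of $S$ has law $\mathbb P_{I-K}$.
- For $u\ne v$ we have $\mathrm{Cov}(X_u,X_v)=-|K_{uv}|^2$.
- Conditioning $\mu_A$ on some of the $X_i$ gives a volume sampling distribution on the other rows.

For diagonal $D$ and real diagonal $H$, the Cauchy–Binet formula and the covariance formula give
$$\mathbb E_{\mu_A}\prod_{i\in S}D_{ii}=\det(U^\dagger DU),\qquad \mathrm{Var}_{\mu_A}\sum_{i\in S}H_{ii}=\|(I-P)HP\|_F^2.\tag{1}$$

A system of $m$ fermionic *modes* has the exterior algebra of $\mathbb C^m$ as its state space. An isometry $Z$ with columns $z_1,\dots,z_r$ defines the unit vector $|Z\rangle=z_1\wedge\dots\wedge z_r$. A unitary $W$ on $\mathbb C^m$ sends $|Z\rangle$ to $|WZ\rangle$. If the columns of $Y$ are orthonormal modes, then measuring which of them are occupied gives a sample from $\mathbb P_K$ with $K=Y^\dagger ZZ^\dagger Y$.

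**Lemma 6.** *For $n\times n$ kernels, $d_{TV}(\mathbb P_K,\mathbb P_{K'})\le n\sqrt{2\|K-K'\|}$.*

*Proof.* Stack $K^{1/2}$ on top of $(I-K)^{1/2}$ to get an isometry $Z$, and define $Z'$ likewise. Measuring the first $n$ modes of $|Z\rangle$ gives $\mathbb P_K$. The inequality $\|B^{1/2}-C^{1/2}\|\le\|B-C\|^{1/2}$ for $B,C\succeq0$ shows that $\|Z-Z'\|\le\sqrt{2\|K-K'\|}$. Replacing one column at a time gives $\||Z\rangle-|Z'\rangle\|\le n\|Z-Z'\|$, which bounds the distance between the measured distributions. □

In a *fermionic network*, each node starts with empty modes. It may apply parity-preserving unitaries to its modes, measure their occupations, and move their contents into empty modes of a neighbour. It can fill a mode by filling a dummy mode at the same time. The next lemma is proved in Appendix B.

**Lemma 7.** *A fermionic algorithm with $t$ rounds can be simulated exactly with qubits in $2t$ rounds, using prior entanglement. On a tree no prior entanglement is needed.*

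We also need two known results.

**Theorem 8** ([GSLW19], Corollary 18 and Lemma 25 of the full version).

*(a) Let $q$ be a real odd polynomial with $|q|\le1$ on $[-1,1]$. There are angles $\phi_1,\dots,\phi_{\deg q}$ with the following property. Given orthogonal projectors $\Pi,\tilde\Pi$, let $W_\pm=\prod_k e^{\pm i\phi_k(2\Pi_k-I)}$, where $\Pi_k=\tilde\Pi$ for odd $k$ and $\Pi_k=\Pi$ for even $k$. Then $\frac12\tilde\Pi(W_++W_-)\Pi=q(\tilde\Pi\Pi)$.*

*(b) For $0\le a<b\le1$ and $0<\eta<\frac12$, there is such a $q$, of degree $O(\log(1/\eta)/(b-a))$, with $|q|\le\eta$ on $[0,a]$ and $q\ge1-\eta$ on $[b,1]$.*

The polynomial in (b) is the average of the cited approximation to the sign function at the two points $x\pm(a+b)/2$.

**Theorem 9** ([RG20]). *In a graph with $O(n)$ nodes, a deterministic algorithm with $\mathrm{polylog}(n)$ rounds partitions the nodes into clusters and colours the clusters with $O(\log n)$ colours. Adjacent clusters get different colours, and any two nodes of one cluster are at distance $\mathrm{polylog}(n)$.*

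## 3 Quantum algorithm for volume sampling

By Lemma 7 we may work in a fermionic network. Partition the columns into *groups*, and give each group $Q$ a leader node. Say that row $i$ *meets* $Q$ if $A_{ij}\ne0$ for some $j\in Q$. Suppose that row $i$ meets $\chi_i\le\chi$ groups, and that each leader is within distance $d$ of its columns and of the rows that meet them. We use three choices.

1. On a path, group the columns by node. We can take $\chi=4$ and $d=1$.
2. If each row has at most $s$ non-zero entries, use singletons. Then $\chi=s$ and $d=1$.
3. In general, apply Theorem 9 to the square of the network and group the columns by cluster. The columns used by one row are pairwise within distance two, so the row meets at most one group of each colour. Hence $\chi=O(\log n)$ and $d=\mathrm{polylog}(n)$.

Each leader learns the submatrix $A^Q$ formed by its columns in $O(d)$ rounds. Introduce a mode $(i,Q)$ whenever $i$ meets $Q$, a spare mode $i^\circ$ for each row, and a spare mode $j^\bullet$ for each column. Define linear maps $V_R$ on $\mathbb C^n$ and $V_C$ on $\mathbb C^p$ by
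$$V_Re_i=\frac1{\sqrt\chi}\sum_{Q\text{ met by }i}e_{(i,Q)}+\sqrt{1-\chi_i/\chi}\;e_{i^\circ},$$
$$V_Cv=\sum_i(A^Qv)_i\,e_{(i,Q)}+\sum_{j\in Q}\big((I-A^{Q\dagger}A^Q)^{1/2}v\big)_j\,e_{j^\bullet}\qquad(v\in\mathbb C^Q).$$
Since $\|A^Q\|\le1$, both maps are well-defined isometries, and $V_R^\dagger V_C=A/\sqrt\chi$.

> **Algorithm QVS**
>
> **Input:** A matrix $A$ with $\|A\|\le1$, a grouping as above, and a real odd polynomial $q$ with $|q|\le 1$ on $[-1,1]$.
>
> **Output:** A set $S$ of rows.
>
> **Algorithm:**
> 1. Take two copies of every mode. The leader of $Q$ fills the modes $(V_Ce_j\oplus V_Ce_j)/\sqrt2$ for $j\in Q$.
> 2. Let $\Pi=V_CV_C^\dagger$ and $\tilde\Pi=V_RV_R^\dagger$. Apply $W_+\oplus W_-$ from Theorem 8, one factor at a time. Before a factor with $\Pi$, move each mode $(i,Q)$ to the leader of $Q$. Before a factor with $\tilde\Pi$, move it to the node of row $i$.
> 3. The node of row $i$ measures the mode $(V_Re_i\oplus V_Re_i)/\sqrt2$, and puts $i$ in $S$ if it is occupied.

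**Lemma 10.** *Algorithm QVS takes $O(d\deg q)$ rounds. Its output has law $\mathbb P_K$, where $K=BB^\dagger$ and $B=q(A/\sqrt\chi)$.*

*Proof.* The projector $\Pi$ is block diagonal over groups, and $\tilde\Pi$ is block diagonal over rows. So each factor is a local operation once the modes have been moved, and moving them takes $d$ rounds. The matrix of amplitudes from the filled modes to the measured modes is $\frac12V_R^\dagger(W_++W_-)V_C$. Since $\tilde\Pi\Pi=V_R(A/\sqrt\chi)V_C^\dagger$, Theorem 8(a) shows that this matrix equals $B$. □

Take $q$ from Theorem 8(b) with $a=0$, $b=1/(\kappa\sqrt\chi)$ and $\eta=\epsilon^2/(4n^2)$. Then $\|K-P\|\le2\eta$, so the error is at most $\epsilon$ by Lemma 6. The number of rounds is $O(d\sqrt\chi\,\kappa\log(n/\epsilon))$. Groupings 3 and 1 give the bounds for general networks and for paths.

On a path we may instead take $q(x)=3x-4x^3$. For $\sigma\in[0,1]$ we have $q(\sigma/2)=(3\sigma-\sigma^3)/2\ge\sigma$. Hence $\|K-P\|\le2(\kappa-1)$, and the error is at most $2n\sqrt{\kappa-1}$. This proves Theorem 1.

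## 4 Lower bound for classical algorithms

### 4.1 Matrices on a loop

Fix an integer $w\ge2$ and an even integer $M\ge8$. For $c\ge2$, consider $\ell=2wc$ *blocks* $j\in\mathbb Z_\ell$ arranged in a cycle. We divide them into $c$ *cells* of $2w$ consecutive blocks. Block $j$ has $M$ rows $(j,x)$, with $x\in\mathbb Z_M$. Put $\omega=e^{2\pi i/M}$, let $D$ be the diagonal matrix with entry $\omega^x$ in row $(j,x)$, and define
$$\Phi(S)=\prod_{(j,x)\in S}\omega^x .$$

A *loop family* consists of one matrix for each $c$, with these rows. Each column must be attached to a block and supported on that block and its two neighbours. The entries must repeat the same pattern in every cell, independently of $c$. We call the family *pinned* if its samples satisfy
$$\mathbb E|\Phi(S)+1|^2\le1280\,c/M\qquad\text{whenever }M>640c.\tag{2}$$

Our basic example is a windowed Fourier frame as in [DGM86]. In physical terms it is a Thouless pump [Tho83], and $\mathbb E\Phi$ is the determinant used by Resta to define polarization [Res98].

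For real $y$ modulo $\ell$, define $g(y)\in\mathbb R^{\mathbb Z_\ell}$ by
$$g_j(y)=\sqrt{2/w}\,\sin\frac{\pi(j-y)}w\quad\text{if }j-y\in[0,w]\text{ modulo }\ell,$$
and $g_j(y)=0$ otherwise. Over $w$ points spaced $\pi/w$ apart, both $\sin^2$ and $\cos^2$ sum to $w/2$. So $g$ is a continuous curve of unit vectors, with speed $\pi/w$ at non-integer $y$. For $k\in\mathbb Z_{cM}$, set
$$y_k=\frac{2wk}M,\qquad f_{j,k}=\frac1{\sqrt M}\sum_x\omega^{kx}e_{(j,x)},\qquad u_k=\sum_jg_j(y_k)f_{j,k}.$$
Note that $f_{j,k}$ depends on $k$ only modulo $M$. Let $U$ be the matrix with columns $u_k$.

**Lemma 11.** *The columns of $U$ are orthonormal. The matrix $U^\dagger DU$ is a cyclic shift with weights in $[1-2\pi^2/M^2,\,1]$. Under $\mu_U$, the mean of $\Phi$ is real and negative, and $\mathbb E|\Phi+1|^2\le40c/M$.*

*Proof.* If $k'\not\equiv k\pmod M$, then $u_{k'}\perp u_k$ because the Fourier vectors are orthogonal. If $k'\equiv k$ and $k'\ne k$, then $y_{k'}$ and $y_k$ are at cyclic distance at least $2w$, so the supports are disjoint.

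Since $Df_{j,k}=f_{j,k+1}$, the entry $\langle u_{k'},Du_k\rangle$ vanishes unless $k'\equiv k+1\pmod M$. In that case it equals $\langle g(y_{k'}),g(y_k)\rangle$. If $k'\ne k+1$, the two points are at distance at least $2w-2w/M\ge w$, and the entry is zero. If $k'=k+1$, the two unit vectors are at distance at most $2\pi/M$, so the entry is at least $1-2\pi^2/M^2$.

The shift has even length $cM$, so its sign is $-1$. By Eq.(1), $\mathbb E\Phi$ is minus the product of the weights. Hence $\mathbb E\Phi\le-1+2\pi^2c/M$. Finally, $\mathbb E|\Phi+1|^2=2+2\,\mathbb E\Phi$. □

For $w=2$, each $u_k$ is supported on two adjacent blocks. So the matrices $U$ form a pinned loop family with $\kappa=1$. For larger $w$ the columns are too long, and we pass to the orthogonal complement.

**Lemma 12.** *For every $w\ge2$ there is a pinned loop family with singular values in $[\frac1{2w},1]$.*

*Proof.* Each Fourier vector occurs with a non-zero coefficient in at most one $u_k$. Let $Y$ have as columns the Fourier vectors that occur in none, together with the vectors
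$$\frac{g_{j+1}f_{j,k}-g_jf_{j+1,k}}{\sqrt{g_j^2+g_{j+1}^2}},\qquad g=g(y_k),\quad g_j,g_{j+1}>0.$$
These matrices form a loop family, and their columns are orthogonal to those of $U$. Different values of $k$ involve orthogonal subspaces, so we can bound the singular values for one $k$ at a time.

The displayed columns with $j$ even are orthonormal, and so are those with $j$ odd. Hence $\|Y\|\le\sqrt2$.

Now let $z=\sum_jg_j\varphi_jf_{j,k}$ be orthogonal to $u_k$. Put $\mathcal E=\sum_j\min(g_j^2,g_{j+1}^2)|\varphi_{j+1}-\varphi_j|^2$. Then
$$\|Y^\dagger z\|^2=\sum_j\frac{g_j^2g_{j+1}^2}{g_j^2+g_{j+1}^2}|\varphi_{j+1}-\varphi_j|^2\ge\mathcal E/2 .$$
The sequence $g$ is unimodal on its support, which has at most $w$ points. Let $j_0$ be its peak. Every weight between $j$ and $j_0$ is at least $g_j$, so Cauchy–Schwarz gives $g_j^2|\varphi_j-\varphi_{j_0}|^2\le w\mathcal E$. Therefore
$$\|z\|^2\le\|z-\varphi_{j_0}u_k\|^2=\sum_jg_j^2|\varphi_j-\varphi_{j_0}|^2\le w^2\mathcal E .$$
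So the columns of $Y$ span the orthogonal complement of those of $U$, and $Y/\sqrt2$ has the required singular values.

A sample $S$ from $\mu_Y$ is the complement of a sample from $\mu_U$. Moreover, $\Phi(S)\Phi(S^c)=\det D=(-1)^{(M-1)\ell}=1$. Thus Eq.(2) follows from Lemma 11. □

### 4.2 A magic square made of six strands

**Lemma 13.** *For every $\epsilon<1$ there are constants $J$ and $C$ with the following property. Take an integer $L\ge1$ and a pinned loop family with $M\ge CL$. There is a set of inputs on a path, each with $24JwLM$ rows and each a direct sum of members of the family, on which every classical algorithm with error $\epsilon$ takes at least $2wL$ rounds.*

*Proof.* A *strand* is a sequence of $2L$ cells, so it has $m=4wL$ blocks. On a path with $m$ nodes, lay three strands $F_1,F_2,F_3$ from left to right and three strands $B_1,B_2,B_3$ from right to left. Each node holds one block of each strand, with its columns.

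Given permutations $\pi,\sigma$ of $\{1,2,3\}$, close up the strands as follows. At the left end, let $B_{\pi(i)}$ continue into $F_i$. At the right end, let $F_i$ continue into $B_{\sigma(i)}$. This defines a matrix $A(\pi,\sigma)$ that is a direct sum of loops from the family. Only the input of the first node depends on $\pi$, and only that of the last node depends on $\sigma$.

Let $\pi$ range over the three even permutations and $\sigma$ over the three odd ones. Then $\pi^{-1}\sigma$ is a transposition, with a unique fixed point $i=i(\pi,\sigma)$. So there are two loops: a short one made of $F_i$ and $B_{\pi(i)}$, and a long one made of the other four strands. Say that an output *wins* if $|\Phi+1|\le\frac18$ on both loops.

Consider a deterministic algorithm with fewer than $m/2$ rounds. Its outputs on the left half of the path depend only on $\pi$, and those on the right half depend only on $\sigma$. We claim that it loses on at least one of the nine inputs.

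Let $\alpha_i(\pi)$ be the product of $\omega^x$ over the rows it selects in the left halves of $F_i$ and $B_{\pi(i)}$. Define $\beta_i(\sigma)$ in the same way from the right halves of $F_i$ and $B_{\sigma(i)}$. Then
$$\Phi_{\rm short}=\alpha_{i(\pi,\sigma)}(\pi)\,\beta_{i(\pi,\sigma)}(\sigma),\qquad \Phi_{\rm short}\Phi_{\rm long}=\prod_{i=1}^3\alpha_i(\pi)\beta_i(\sigma).$$
Let $Z$ be the product of all eighteen numbers $\alpha_i(\pi)$ and $\beta_i(\sigma)$. We can write $Z$ in two ways.

- When either permutation is fixed, $i(\pi,\sigma)$ takes each value once. So $Z$ is the product of $\Phi_{\rm short}$ over the nine inputs.
- Choose three inputs that use each $\pi$ and each $\sigma$ once. Then $Z$ is the product of their six loop phases.

If all nine inputs were won, we would have $|Z+1|\le\frac98$ and $|Z-1|\le\frac68$. This is impossible because $\frac{15}8<2$, and the claim follows.

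Choose $J$ with $(8/9)^J\le(1-\epsilon)/3$. Place $J$ copies of the construction along one path, separated by stretches of $m$ empty nodes, and give them independent uniform inputs. Once the random strings of an algorithm with fewer than $m/2$ rounds are fixed, its output on each copy depends only on the input of that copy. So it wins on all copies with probability at most $(1-\epsilon)/3$.

On the other hand, the loops have $12JL$ cells in total. Take $C\ge3\cdot10^6J/(1-\epsilon)$. By Eq.(2) and Markov's inequality, an exact sample fails on some loop with probability at most
$$64\cdot1280\cdot12JL/M\le(1-\epsilon)/3.$$
So an algorithm with error $\epsilon$ wins on all copies with probability at least $2(1-\epsilon)/3$. It must therefore take at least $m/2=2wL$ rounds. □

We may assume that $C$ is an even integer, and we set $M=CL$. If $\kappa<4$, use the family $U$ with $w=2$. Otherwise use Lemma 12 with
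$$w=\min\{\lfloor\kappa/2\rfloor,\lfloor n/(24JC)\rfloor\}.$$
In both cases $w=\Omega(\kappa)$, because $\kappa\le n$. Take $L=\lfloor\sqrt{n/(24JCw)}\rfloor\ge1$ and add zero rows to reach $n$ rows. Lemma 13 gives the bound $2wL=\Omega(\sqrt{n\kappa})$.

This proves the first part of Theorem 2. The sparse case is proved in Appendix A.

## 5 Classical algorithm for volume sampling

Let $G_A$ be the bipartite graph that joins row $i$ to column $j$ when $A_{ij}\neq0$. The network simulates one round on $G_A$ in one round, so we measure all distances in $G_A$. Write $\mu=\mu_A$. For distinct rows $u,v$, define the *exchange overlap*
$$\gamma_{uv}=\sum_{T:\ u,v\notin T}\sqrt{\mu(T\cup\{u\})\,\mu(T\cup\{v\})}.$$

We first show that it decays with distance. The proof combines the use of slowly varying linear statistics in [GP17] with the conjugation argument of [CT73].

**Lemma 14.** *If rows $u$ and $v$ are at distance $R$, then $\gamma_{uv}\le\exp(-R^2/(80n\kappa))$.*

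*Proof.* The number of sampled rows in each component of $G_A$ is constant, so $\gamma_{uv}=0$ when $R=\infty$. We may thus assume $R\le2n$.

For every row or column $x$, let $h(x)=\min\{\mathrm{dist}(u,x),R\}$. Let $H$ and $H'$ be the diagonal matrices of these values on the rows and on the columns. Put $h(S)=\sum_{i\in S}h(i)$. Split $A=A_++A_0+A_-$ according to whether $h(i)-h(j)$ is $1$, $0$ or $-1$, and define
$$A(t)=e^{tH}Ae^{-tH'}=e^tA_++A_0+e^{-t}A_- .$$
The matrices $A_\pm$ are Fourier coefficients of $\theta\mapsto A(i\theta)$, so $\|A_\pm\|\le1$.

Let $t$ be real with $|t|\le1/(5\kappa)$. Then $\|A(t)-A\|\le2\sinh|t|\le1/(2\kappa)$. Since $A(t)$ has the same rank as $A$, it follows that $\|A(t)^+\|\le2\kappa$.

Let $P_t$ project onto the column space of $A(t)$, and put $E=(I-P_t)HP_t$. We bound two norms of $E$. First,
$$E=(I-P_t)\big(HA(t)-A(t)H'\big)A(t)^+.\tag{3}$$
The middle factor is $e^tA_+-e^{-t}A_-$, so $\|E\|\le5\kappa$.

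Second, write $H=\sum_{k=1}^RH_k$, where $H_k$ projects onto the rows with $h\ge k$. Define $H_k'$ likewise for the columns. Eq.(3) also holds with $H_k,H_k'$ in place of $H,H'$, and then the middle factor is supported on the rows with $h\in\{k-1,k\}$. So the ranks of the matrices $(I-P_t)H_kP_t$ sum to at most $2n$. Each has norm at most one, which gives $\|E\|_1\le2n$.

It follows that $\|E\|_F^2\le\|E\|\,\|E\|_1\le10n\kappa$. Let
$$\psi(t)=\ln\mathbb E_\mu e^{2t(h(S)-\mathbb E_\mu h(S))}.$$
The distribution $\mu_{A(t)}$ is proportional to $e^{2th(S)}\mu(S)$. Hence Eq.(1) gives $\psi''(t)=4\|E\|_F^2$. Since $\psi(0)=\psi'(0)=0$, we get $\psi(t)\le20n\kappa t^2$.

Finally, exchanging $u$ for $v$ increases $h(S)$ by exactly $R$. By Cauchy–Schwarz,
$$e^{tR}\gamma_{uv}\le e^{(\psi(-t)+\psi(t))/2}\le e^{20n\kappa t^2}.$$
Take $t=R/(40n\kappa)$, which is in the allowed range. □

**Lemma 15.** *For every set $T$ of rows not containing $u$ or $v$,*
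$$\mathbb E_\mu\big|\mu[X_u=1\mid X_T,X_v]-\mu[X_u=1\mid X_T]\big|\le2\gamma_{uv}.$$

*Proof.* We have $\det(U^\dagger(I+ze_ue_v^\dagger)U)=1+zP_{vu}$. Expanding the left side by Cauchy–Binet and comparing coefficients of $z$ gives
$$P_{vu}=\sum_{T':\ u,v\notin T'}\pm\overline{\det U_{T'\cup\{u\}}}\,\det U_{T'\cup\{v\}}.$$
Therefore $|\mathrm{Cov}(X_u,X_v)|=|P_{vu}|^2\le|P_{vu}|\le\gamma_{uv}$.

Apply this to the conditional law given $X_T$, which is again a volume sampling distribution. By definition, the conditional exchange overlaps average to $\gamma_{uv}$. So $\mathbb E|\mathrm{Cov}(X_u,X_v\mid X_T)|\le\gamma_{uv}$. Since $X_v$ takes values in $\{0,1\}$, the quantity in the lemma is exactly twice this expectation. □

We can now sample the rows one at a time, each conditioned only on nearby rows. This use of network decompositions follows [GKM17][FY18].

> **Algorithm CVS**
>
> **Input:** A matrix $A$ with non-zero singular values in $[1/\kappa,1]$, and an error $\epsilon$.
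>
> **Output:** A set $S$ of rows.
>
> **Algorithm:**
> 1. Let $R=\lceil\sqrt{80n\kappa\ln(4n^2/\epsilon)}\rceil$. Let $K=q(A)q(A)^\dagger$, where $q$ comes from Theorem 8(b) with $a=0$, $b=1/\kappa$ and $\eta=\epsilon^2/(64n^4)$.
> 2. Apply Theorem 9 to the $R$-th power of $G_A$. Order the rows by colour, then by cluster, then by index.
> 3. For each row $u$ in this order, let $N_u$ be the set of earlier rows within distance $R$. Put $u$ in $S$ with probability $\mathbb P_K[X_u=1\mid X_{N_u}]$, taken to be zero if undefined.

The probability in Step 3 depends only on the entries of $K$ indexed by $N_u\cup\{u\}$. These are determined by the entries of $A$ within distance $R+2\deg q$ of $u$. Clusters of the same colour are more than $R$ apart, so they can be processed in parallel. The total number of rounds is $R\cdot\mathrm{polylog}(n)+O(\kappa\log(n/\epsilon))$. This is the claimed bound, since $\kappa\le\sqrt{n\kappa}$.

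Next we bound the error. Let $T_u$ be the set of all rows before $u$. Coupling the algorithm with an exact sampler, one row at a time, shows that the error is at most
$$\sum_u\mathbb E_\mu\big|\mu[X_u=1\mid X_{T_u}]-\mathbb P_K[X_u=1\mid X_{N_u}]\big|.\tag{4}$$
Remove the rows of $T_u\setminus N_u$ from the first conditioning, one at a time. By Lemmas 14 and 15, this costs at most $2ne^{-R^2/(80n\kappa)}\le\epsilon/(2n)$ for each $u$.

It remains to compare $\mu$ and $\mathbb P_K$ under the same conditioning. Write $\mu(y,a)$ for the probability that $X_{N_u}=y$ and $X_u=a$, and likewise for $\mathbb P_K$. Let $\lambda_y=\mathbb P_K[X_u=1\mid X_{N_u}=y]$. Since $(1-\lambda_y)\mathbb P_K(y,1)=\lambda_y\mathbb P_K(y,0)$, the remaining cost for $u$ is
$$\sum_y\big|(1-\lambda_y)\mu(y,1)-\lambda_y\mu(y,0)\big|\le2d_{TV}(\mu,\mathbb P_K)\le\frac{\epsilon}{2n},$$
where the last step uses Lemma 6. So the sum in Eq.(4) is at most $\epsilon$. This proves Theorem 3.

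## 6 Concluding remarks

For complex matrices, the classical round complexity of volume sampling is, up to polylogarithmic factors, the geometric mean of $n$ and the condition number. Quantum communication removes the polynomial dependence on $n$ on trees, and on all networks when entanglement is shared in advance.

The advantage concerns rounds, and we make no claim about total work. Three questions remain open. Our algorithms apply to real matrices, but our separations use complex entries, and we do not know the classical complexity in the real case. We obtain constant sparsity only for the truncated SVD. Finally, our separations are for sampling from $\mu_A$, and do not cover the easier task of finding some well-conditioned basis among the rows.

## References

[Bal05] R. C. Ball. Fermions without fermion fields. *Physical Review Letters*, 95:176407, 2005.

[BCE+07] J. Barrett, C. M. Caves, B. Eastin, M. B. Elliott, and S. Pironio. Modeling Pauli measurements on graph states with nearest-neighbor classical communication. *Physical Review A*, 75:012103, 2007.

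[BFF24] R. Bardenet, M. Fanuel, and A. Feller. On sampling determinantal and Pfaffian point processes on a quantum computer. *Journal of Physics A*, 57, 2024.

[CHE14] E. T. Campbell, M. J. Hoban, and J. Eisert. Majorana fermions and non-locality. *Quantum Information and Computation*, 14, 2014.

[CT73] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.

[DGM86] I. Daubechies, A. Grossmann, and Y. Meyer. Painless nonorthogonal expansions. *Journal of Mathematical Physics*, 27, 1986.

[DM21] M. Dereziński and M. W. Mahoney. Determinantal point processes in randomized numerical linear algebra. *Notices of the AMS*, 68, 2021.

[DW17] M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. In *NeurIPS*, 2017.

[FB25] M. Fanuel and R. Bardenet. Bypassing orthogonalization in the quantum DPP sampler. arXiv:2503.05906, 2025.

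[FLS26] M. Flin, L. Li, and J. Suomela. Quantum advantage for distributed symmetry breaking. arXiv:2609.26788, 2026.

[FY18] W. Feng and Y. Yin. On local distributed sampling and counting. In *PODC*, 2018.

[GKM09] C. Gavoille, A. Kosowski, and M. Markiewicz. What can be observed locally? In *DISC*, 2009.

[GKM17] M. Ghaffari, F. Kuhn, and Y. Maus. On the complexity of local distributed graph problems. In *STOC*, 2017.

[GL22] S. Gharibian and F. Le Gall. Dequantizing the quantum singular value transformation: hardness and applications to quantum chemistry and the quantum PCP conjecture. In *STOC*, 2022.

[GL24] A. Grønlund and K. G. Larsen. An exponential separation between quantum and quantum-inspired classical algorithms for linear systems. arXiv:2411.02087, 2024.

[GP17] S. Ghosh and Y. Peres. Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Mathematical Journal*, 166, 2017.

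[GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In *STOC*, 2019. Full version: arXiv:1806.01838.

[HHL09] A. W. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Physical Review Letters*, 103:150502, 2009.

[LNR19] F. Le Gall, H. Nishimura, and A. Rosmanis. Quantum advantage for the LOCAL model in distributed computing. In *STACS*, 2019.

[Lyo03] R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 2003.

[LZ17] Y. Liu and S. Zhang. Fast quantum algorithms for least squares regression and statistic leverage scores. *Theoretical Computer Science*, 657, 2017.

[Mac75] O. Macchi. The coincidence approach to stochastic point processes. *Advances in Applied Probability*, 7, 1975.

[MBX+26] F. Moradi Kalarde, S. Boreiri, X. Xu, L. Tendick, S. Beigi, P. Perinotti, T. Guaita, and M.-O. Renou. Fermions are fundamentally more nonlocal than bosons. arXiv:2606.12363, 2026.

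[Mer90] N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. *Physical Review Letters*, 65, 1990.

[MS24] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. In *STOC*, 2024.

[Per90] A. Peres. Incompatible results of quantum measurements. *Physics Letters A*, 151, 1990.

[Res98] R. Resta. Quantum-mechanical position operator in extended systems. *Physical Review Letters*, 80, 1998.

[RG20] V. Rozhoň and M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. In *STOC*, 2020.

[Tho83] D. J. Thouless. Quantization of particle transport. *Physical Review B*, 27, 1983.

[VC05] F. Verstraete and J. I. Cirac. Mapping local Hamiltonians of fermions to local Hamiltonians of spins. *Journal of Statistical Mechanics*, P09012, 2005.

## A Sparse matrices

### A.1 Truncated SVD

The proof of Lemma 13 uses only the layout of a loop family and the bound in Eq.(2) on each loop. So it applies unchanged when the target distribution is $\mu_{A_{1/2}}$. We construct a sparse family for this target.

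**Lemma 16.** *There is a constant $s$ such that, for $w=2$ and every even $M\ge s$, there is a loop family of Hermitian matrices $A$ with the following properties. Each row has at most $s$ non-zero entries, the spectrum lies in $[0,\frac14]\cup[\frac34,1]$, and $\mu_{A_{1/2}}$ satisfies Eq.(2).*

*Proof.* Let $P=UU^\dagger$ with $U$ from Lemma 11. It couples only equal or adjacent blocks. The weights in that lemma are the cosines of the principal angles between the ranges of $P$ and $DPD^\dagger$. Hence $\|DPD^\dagger-P\|\le2\pi/M$.

Fix an integer $2\le\nu\le M/2$. Draw an integer $\tau\in(-M/2,M/2]$ from the Fejér distribution
$$\Pr[\tau]=\frac1{\nu M}\Big|\sum_{x=0}^{\nu-1}\omega^{\tau x}\Big|^2\le\min\Big\{\frac\nu M,\frac M{4\nu\tau^2}\Big\},$$
and put $A=\mathbb E[D^\tau PD^{-\tau}]$. This multiplies the entry of $P$ at $((j,x),(j',x'))$ by $\mathbb E\,\omega^{\tau(x-x')}$, which vanishes when $x$ and $x'$ are at cyclic distance at least $\nu$. So these matrices form a loop family with at most $s=6\nu$ non-zero entries per row.

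The bound on $\Pr[\tau]$ gives $\mathbb E|\tau|=O(M\log\nu/\nu)$. Hence
$$\|A-P\|\le2\pi\,\mathbb E|\tau|/M\le\tfrac14$$
when $\nu$ is a large enough absolute constant. Also $0\preceq A\preceq I$.

For $\theta\in[0,1]$, let $T_\theta=(1-\theta)P+\theta A$. Its spectrum lies in $[0,\frac14]\cup[\frac34,1]$, and $\|T_\theta D-DT_\theta\|\le2\pi/M$. Let $\Pi_\theta$ be the spectral projector for the upper interval, and let $z(\theta)$ be the mean of $\Phi$ under $\mathbb P_{\Pi_\theta}$. The function $z$ is continuous. We show that it is real and stays away from zero.

Complex conjugation acts on each vector $D^\tau u_k$ as the reflection $(j,x)\mapsto(j,-x)$. The same is then true of $T_\theta$ and $\Pi_\theta$. Conjugating a Hermitian kernel does not change its principal minors, so the law of $S$ is invariant under the reflection. The reflection conjugates $\Phi$, so $z(\theta)$ is real.

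In an eigenbasis of $T_\theta$, each entry of the commutator is an entry of $D$ times a difference of eigenvalues. The gap is at least $\frac12$ and the dimension is $4cM$, so
$$\|(I-\Pi_\theta)D\Pi_\theta\|_F^2\le4\cdot4cM\cdot(2\pi/M)^2\le640c/M .$$
Let the columns of $V$ be an orthonormal basis of the range of $\Pi_\theta$. By Eq.(1),
$$z(\theta)^2=\det\big(I-V^\dagger D^\dagger(I-\Pi_\theta)DV\big)\ge1-640c/M .$$
If $M>640c$, then $z$ never vanishes. By Lemma 11, $z(0)<0$. Therefore $z(1)\le-1+640c/M$, which gives Eq.(2). □

Lemma 13 with $M=\Theta(L)$ now gives the bound $\Omega(\sqrt n)$ of Theorem 5. For the quantum bound, run Algorithm QVS with grouping 2. Take $q$ from Theorem 8(b) with $a=1/(4\sqrt s)$, $b=3/(4\sqrt s)$ and $\eta=\epsilon^2/(4n^2)$. By Lemmas 10 and 6, this has error $\epsilon$ and takes $O(\log n)$ rounds.

### A.2 Removing the truncation

Let $A$ be as in Theorem 5, and let $P'$ project onto the column space of $A_{1/2}$. Take $q$ from Theorem 8(b) with $a=\frac14$, $b=\frac34$ and $\eta=(3n)^{-5}$. Define
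$$K=q(A)q(A)^\dagger,\qquad A'=\begin{bmatrix}K\\I-K\end{bmatrix}.$$
Then $\|K-P'\|\le2\eta$, and the singular values of $A'$ lie in $[1-2\eta,1]$.

The restriction of $\mu_{A'}$ to the first $n$ rows has kernel $K^2(K^2+(I-K)^2)^{-1}$. Comparing eigenvalues shows that this is also within $2\eta$ of $P'$. By Lemma 6, a sample from $\mu_{A'}$ therefore gives a sample from $\mu_{A_{1/2}}$ with error $o(1)$.

Place rows $i$ and $n+i$ and column $i$ of $A'$ at the node that holds row $i$ of $A$. The non-zero entries of $A'$ then join nodes at distance at most $d=2\deg q=O(\log n)$, and they can be computed in $O(d)$ rounds. Applying Theorem 3 on the $d$-th power of the network gives the classical upper bound. This completes the proof of Theorem 5.

Now let $A$ be one of the hard inputs from Section A.1. Its non-zero entries have bounded range on two-dimensional tori $\mathbb Z_\ell\times\mathbb Z_M$. So $A'$ has $O(d^2)=O(\log^2n)$ non-zero entries per row and column. It has $n'=2n$ rows, or $n'=2n+1$ after adding a zero row, and for large $n$ its singular values lie in $[1/(1+n'^{-4}),1]$.

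Merging every $d$ consecutive nodes makes $A'$ a valid input on a shorter path. An algorithm with $t$ rounds and error $\epsilon$ for such inputs thus samples from $\mu_{A_{1/2}}$ in $O(d(t+1))$ rounds with error $\epsilon+o(1)$. Hence $t=\Omega(\sqrt n/\log n)$. This completes the proof of Theorem 2.

## B Replacing fermions by qubits

We prove Lemma 7 using the auxiliary Majorana operators of [Bal05][VC05].

For each pair of nodes $v<v'$, add one auxiliary mode at each of the two nodes. Let $\xi_{vv'}$ be the sum of the creation and annihilation operators of the mode at $v$, and define $\xi_{v'v}$ likewise at $v'$. The operators $E_{vv'}=i\xi_{vv'}\xi_{v'v}$ are commuting Hermitian involutions. They also commute with all operators on the original modes. Start in the state
$$\rho\propto\Pi_0\prod_{v<v'}(I+E_{vv'}),$$
where $\Pi_0$ projects onto the states in which all original modes are empty.

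Apply the Jordan–Wigner transformation, with the modes ordered node by node. An even operator on the modes of one node then acts only on the qubits of that node, so all local steps remain local. The image of $\rho$ is the prior entangled state. It depends only on the set of nodes.

Suppose that modes $c_1,\dots,c_m$ at $v$ are to be moved into empty modes $c'_1,\dots,c'_m$ at a neighbour $v'$. Write $\xi=\xi_{vv'}$ and $\xi'=\xi_{v'v}$. The operators $d_k=\xi c_k$ are even and satisfy the canonical anticommutation relations. So they define a subsystem of $m$ qubits at $v$. The operators $d'_k=\xi'c'_k$ define such a subsystem at $v'$. The two nodes exchange these subsystems.

To see the effect, write a state with $E_{vv'}=1$ as $\sum_Tc_T^\dagger\varphi_T$. Here $c_T^\dagger$ is an ordered product of creation operators, and all the modes $c_k,c_k'$ are empty in $\varphi_T$. We have $c_T^\dagger=\pm d_T^\dagger\xi^{|T|}$, with a sign that depends only on $|T|$. So the exchange acts as
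$$c_T^\dagger\varphi_T\ \longmapsto\ \pm d_T'^\dagger\xi^{|T|}\varphi_T=c_T'^\dagger\,\xi'^{|T|}\xi^{|T|}\varphi_T .$$
This equals $c_T'^\dagger\varphi_T$ when $|T|$ is even. When $|T|$ is odd there is a fixed extra factor $\pm i$, which the receiver removes.

Transfers over different links use disjoint modes and can be done together. We use one round for transfers towards larger identifiers and one for transfers towards smaller identifiers. This proves the first claim.

Every output probability of this protocol has the form $\mathrm{tr}(\rho O)$. The operator $O$ is a combination of Majorana monomials that have even degree at every node, and that contain $\xi_{vv'}$ only when $\{v,v'\}$ is a link. Expand $\rho$ as a sum, over sets $\mathcal F$ of pairs, of the terms $\Pi_0\prod_{\{v,v'\}\in\mathcal F}E_{vv'}$. A term contributes to the trace only if $\mathcal F$ consists of links and has even degree at every node.

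In a tree this forces $\mathcal F=\emptyset$. So we may replace $\rho$ by the state proportional to $\Pi_0$, which is a product state. This proves Lemma 7.

## C Lower bounds for quantum algorithms

**With prior entanglement** We may assume $\kappa\ge4$. Let $m=\lfloor\kappa/2\rfloor$ and $\beta\in\{0,1\}$. Consider the matrix with rows
$$\tfrac12e_1,\quad\tfrac12(e_2-e_1),\quad\dots,\quad\tfrac12(e_m-e_{m-1}),\quad\tfrac\beta2e_m,$$
padded with zero rows. Its singular values lie in $[\frac1{2m},1]$. For $j\le m$, place row $j$ and column $j$ at node $j$ of a path. Place the remaining rows at node $m$.

If $\beta=0$, the first $m$ rows are always sampled. If $\beta=1$, a uniformly random one of the $m+1$ non-zero rows is omitted. So the probability of omitting one of the first $\lfloor m/2\rfloor$ rows is zero in one case and at least $\frac14$ in the other.

With fewer than $m/2$ rounds, the joint law of these outputs cannot depend on $\beta$. The error would then be at least $\frac18$. This gives the bound $\Omega(\kappa)$.

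**Without prior entanglement** Use one copy of the matrices $A(\pi,\sigma)$ from Section 4, now for all pairs of permutations. Choose the family, $w$ and $L$ as there, with $M=CL$ and $C\ge48000$. This time make every block a separate node, and link consecutive blocks. The network is then the union of the loops.

Suppose that an algorithm with error $\epsilon\le1/50$ takes fewer than $2wL$ rounds. Both families of Section 4.1 satisfy the bound of Lemma 11. So on every loop the output of the algorithm satisfies
$$\mathbb E|\Phi+1|^2\le4\epsilon+480L/M\le0.09.\tag{5}$$

Fix the shared random string, and purify the algorithm into a unitary circuit followed by local measurements. For each strand $X$, first perform all transmissions across its middle link, together with all operations that causally precede them. These operations involve only interior nodes of $X$. They therefore produce a state $\psi_X$ on the registers of $X$ that does not depend on $\pi$ or $\sigma$. Since there is no prior entanglement, the total state is the tensor product of the six states $\psi_X$.

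No remaining operation crosses a middle link. If $\pi(i)=j$, the remaining operations on the left halves of $F_i$ and $B_j$ form a unitary that depends only on $(i,j)$. Conjugate the product of the output phases on these halves by this unitary, and call the resulting unitary $O_{ij}$. Define $O'_{ij}$ in the same way on the right halves, for $\sigma(i)=j$. Put
$$a_{ij}=O_{ij}(\psi_{F_i}\otimes\psi_{B_j}),\qquad b_{ij}=O_{ij}'^\dagger(\psi_{F_i}\otimes\psi_{B_j}).$$

On the loop made of $F_i$ and $B_j$, the mean of $\Phi$ is $\langle b_{ij},a_{ij}\rangle$. For $j\ne k$, take $\pi(1)=\sigma(2)=j$ and $\pi(2)=\sigma(1)=k$. On the resulting long loop, the mean of $\Phi$ is $\langle b_{1k}\otimes b_{2j},\,a_{1j}\otimes a_{2k}\rangle$, where tensor factors are matched by strand.

Let $\|\cdot\|_*$ denote the root mean square norm over the shared random string. Eq.(5) gives
$$\|a_{ij}+b_{ij}\|_*\le0.3,\qquad\|a_{1j}\otimes a_{2k}+b_{1k}\otimes b_{2j}\|_*\le0.3 .$$
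All these vectors have unit length, so the triangle inequality yields
$$\|a_{1j}\otimes a_{2k}+a_{1k}\otimes a_{2j}\|_*\le0.9\qquad(j\ne k).\tag{6}$$

View $a_{ij}$ as a matrix, with rows indexed by a basis for the registers of $F_i$ and columns by a basis for those of $B_j$. Let $Z_j=a_{1j}a_{2j}^\dagger$. Then $\|Z_j\|_F\le1$, and expanding in coordinates gives
$$\langle a_{1j}\otimes a_{2k},\,a_{1k}\otimes a_{2j}\rangle=\mathrm{tr}(Z_j^\dagger Z_k).$$
Therefore, for every value of the shared random string,
$$\sum_{j<k}\|a_{1j}\otimes a_{2k}+a_{1k}\otimes a_{2j}\|^2=6+\Big\|\sum_{j=1}^3Z_j\Big\|_F^2-\sum_{j=1}^3\|Z_j\|_F^2\ge3 .$$
This contradicts Eq.(6), since $3\cdot0.9^2<3$. So the algorithm takes at least $2wL=\Omega(\sqrt{n\kappa})$ rounds, which completes the proof of Theorem 4.
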